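# Cluster Centers under Unknown Magnitude-Decaying Missingness: A Diophantine Minimax Rate for Smooth Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

When small entries are more likely to be missing, MNAR-$k$-means is known to recover the true cluster centers if the noise is Gaussian, its level tends to zero, and the missing probability is $\exp(-\lambda^*x^2)$. We determine how accurately the centers can be recovered at a fixed noise level when both the noise density and the missing mechanism are unknown functions.

We study location mixtures with $k\ge3$ clusters and $p\ge3$ features that are independent within clusters. The weights are bounded below, and the centers are bounded and separated in every feature. Each noise log-density has bounded derivatives of orders $2,\dots,s$ and decreases at least linearly in the tails. The observation probability is bounded below, except that it may vanish polynomially at zero. For magnitude-decaying mechanisms, the minimax rate for the centers $\mu_1,\dots,\mu_k$ of one feature is

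$$\sup_{\omega\ge1}\ \omega^{-s}\Big\{\omega^s+\omega\sqrt{\log n}+\sqrt n\,\max_{l,l'}\big|e^{\mathrm i\omega\mu_l}-e^{\mathrm i\omega\mu_{l'}}\big|\Big\}^{-1}.$$

One estimator attains this rate at every configuration of centers. The rate is $n^{-1/2}$ for almost every configuration, but it is $(\log n)^{-1/2}$ when all ratios of gaps between centers are rational. For mechanisms with no shape constraint, the same formula holds without the logarithmic term.

## 1 Introduction

The purpose of $k$-means-type methods is to find a few centers around which the data are scattered. If entries are missing not at random (MNAR), the observed part of a cluster is a biased sample of it. Its average can then miss the center even when every label is correct.

The $k$-POD method (Chi et al., 2016) minimizes the $k$-means loss over the observed entries. Terada and Guan (2024) showed that it can be inconsistent even for data missing completely at random. In that setting, Guan (2026b) obtained $\sqrt n$-convergence to the minimizer of the incomplete-data loss, and convergence to the true centers for bounded, widely separated clusters. Even (2026) studied label recovery in Gaussian mixtures with missing entries.

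Guan (2026a) considered *magnitude-decaying* missingness, in which entries near zero are the most likely to be lost, and proposed a penalized $k$-POD loss. The guarantee there assumes the missing probability $\exp(-\lambda^*x^2)$, Gaussian noise with $\sigma^2\log n\to0$, and a penalty computed from $\lambda^*$ and $\sigma^2$. That paper asks what can be proved for broader mechanisms and other distributions.

The general MNAR literature does not settle this question. The mixture results of Miao et al. (2016) use parametric components and mechanisms. Zhang et al. (2016) study identifiability of additive noise models under outcome-dependent selection, with a continuous observed regressor.

A cluster label can also be viewed as a latent shadow variable, but it takes only $k$ values. It therefore fails the completeness condition of D'Haultfœuille (2010). For an unbounded outcome, it also fails the representer condition under which Li et al. (2023) estimate a mean at rate $n^{-1/2}$.

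We leave both the noise density and the mechanism unknown. Under Assumptions 1–3 below, our contributions are as follows.

- For $k\ge3$ and $p\ge3$, we construct an estimator of the centers that is uniformly consistent under magnitude-decaying missingness. The clusters may overlap, have unequal weights and be skewed.
- We find its rate at every configuration of centers and prove a lower bound that matches up to a constant factor. The lower bound holds even if the labels and the gaps between centers are known.
- We show that the rate is governed by rational approximation of the gap ratios. It is parametric for almost all centers and logarithmic on a dense set.
- We determine what magnitude decay contributes. Without it, uniformly consistent estimation at a given configuration is possible exactly when some gap ratio is irrational.

Section 2 gives the model, explains the difficulty and defines the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

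## 2 Methodology

### 2.1 Notations and preliminaries

The labels $z_1,\dots,z_n$ are independent, with $\Pr(z_i=l)=\pi_l$ for $l=1,\dots,k$. The complete data $\boldsymbol X=(x_{ij})$ and the response indicators satisfy

$$x_{ij}=\mu_{z_ij}+\varepsilon_{ij},\qquad \Pr(r_{ij}=1\mid \boldsymbol X,\boldsymbol z)=q_j(x_{ij}).$$

The $\varepsilon_{ij}$ are independent of each other and of the labels, and $\varepsilon_{ij}$ has a density $f_j$ with mean zero. Given $(\boldsymbol X,\boldsymbol z)$, the $r_{ij}$ are independent. We observe $y_{ij}=x_{ij}$ if $r_{ij}=1$, and $y_{ij}=\mathrm{NA}$ otherwise. The true centers $\boldsymbol M=(\mu_{lj})$ are the cluster means of the complete data.

Fix an integer $s\ge2$ and a constant $B\ge\max(k,5)$.

**Assumption 1 (Clusters).** For all $j$ and $l\ne l'$, we have $\pi_l\ge1/B$, $|\mu_{lj}|\le B$ and $|\mu_{lj}-\mu_{l'j}|\ge1/B$.

**Assumption 2 (Noise).** Each $u_j=\log f_j$ belongs to $C^s(\mathbb R)$ and satisfies $|u_j^{(r)}|\le B$ for $2\le r\le s$. Moreover, $\operatorname{sign}(x)\,u_j'(x)\le-1/B$ for $|x|\ge B$.

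**Assumption 3 (Mechanism).** Each $q_j$ is measurable, and $B^{-1}\min(1,|x|^B)\le q_j(x)\le1$.

Let $\mathcal P^{\rm all}$ be the class of models satisfying these assumptions. Let $\mathcal P^{\rm md}$ be its magnitude-decaying subclass, in which every $q_j(x)$ is a nondecreasing function of $|x|$. We treat both classes together by setting

$$\tau=0\ \text{ for }\mathcal P^{\rm all},\qquad \tau=\sqrt{\log n}\ \text{ for }\mathcal P^{\rm md}.$$

For large enough $B$, Assumption 2 covers centered Gaussian, logistic and skew-normal noise of any fixed scale. Assumption 3 covers the mechanism $q(x)=1-\exp(-\lambda^*x^2)$ with $\lambda^*>0$. Centers that differ in every feature are also required by Guan (2026a).

### 2.2 Why the centers are hard to locate

Fix a feature and drop the index $j$. Write $\delta_l=\mu_l-\mu_1$ for the gaps, and $U=u(\cdot-\mu_1)$ for the log-density of cluster 1. The observed values in cluster $l$ have the sub-density $g_l(x)=q(x)f(x-\mu_l)$. The mechanism cancels from the differences

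$$\log g_l(x)-\log g_1(x)=U(x-\delta_l)-U(x).$$

To compute $\mu_1=\int xe^{U(x)}dx$, we must recover $U$ from these differences.

Suppose that all gaps are integer multiples of some $a>0$. Multiply every cluster density by a suitably normalized $a$-periodic function, and divide $q$ by the same function. No $g_l$ changes, but in general all the centers move.

If the gaps are only approximately commensurable, the same operation is almost undetectable. Define

$$d_j(\omega)=\max_{l,l'}\big|e^{\mathrm i\omega\mu_{lj}}-e^{\mathrm i\omega\mu_{l'j}}\big|.$$

A factor $1+\theta\cos\omega x$ can move the centers by about $\theta\omega^{-s}$. Three things limit its amplitude $\theta$:

- Smoothness of the noise requires $\theta\lesssim\omega^{-s}$.
- Monotonicity of $q$ over the range of the data requires $\theta\lesssim1/(\omega\tau)$.
- Agreement with the sample requires $\theta\lesssim1/(\sqrt n\,d_j(\omega))$.

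This suggests the rate

$$\rho_{nj}=\sup_{\omega\ge1}\frac{1}{\omega^s\{\omega^s+\tau\omega+\sqrt n\,d_j(\omega)\}}.\tag{1}$$

Section 3 shows that (1) is the minimax rate. Note that $1/(4\sqrt n)\le\rho_{nj}\le1/(1+\tau)$.

### 2.3 Proposed method

The estimator uses $k,s,B,\tau$ and one large fixed integer $L\ge4B+1$. Split the sample into three folds of size $m_n=\lfloor n/3\rfloor$. If any step is undefined, the output is arbitrary.

**Step 1: soft labels (fold 1).** Partition $\mathbb R\cup\{\mathrm{NA}\}$ into the $2L^2$ intervals of length $1/L$ that cover $[-L,L)$, and the remainder. Let $\psi(y)$ be the indicator vector of this partition. Let $A_j$ be the matrix with columns $A_{jl}=\mathbb E[\psi(y_{ij})\mid z_i=l]$. Then

$$\mathbb E[\psi(y_{i1})\otimes\psi(y_{i2})\otimes\psi(y_{i3})]=\sum_l\pi_lA_{1l}\otimes A_{2l}\otimes A_{3l}.\tag{2}$$

Fit (2) to its empirical version by least squares. The fit is over the compact set $\Theta$ on which $\pi$ and all columns are probability vectors, $\min_l\pi_l\ge1/B$, and all singular values of $A_1,A_2,A_3$ are at least $L^{-2}$.

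For feature $j$, choose $j'\in\{1,2\}\setminus\{j\}$ and put $\hat\xi_i=\operatorname{diag}(\hat\pi)^{-1}\hat A_{j'}^{+}\psi(y_{ij'})$, where $+$ denotes the pseudoinverse.

**Step 2: log-histograms.** Let $N_t$ count the observed values of feature $j$ from fold 1 in the cell $[t,t+1)$, $t\in\mathbb Z$. Let $J$ be the largest interval containing zero that consists of cells with $N_t\ge n^{1/3}$. Cut each of its cells into $L\lceil\sqrt{N_t}\rceil$ equal bins, and put $J^\circ=J\setminus[-1/L,1/L)$.

For $x$ in a bin $I\subset J^\circ$, define

$$\hat g_l(x)=\frac1{m_n|I|}\sum_i\hat\xi_{il}\mathbf 1(y_{ij}\in I),\qquad \hat\ell_l(x)=\log\hat g_l(x).$$

Set $\hat\ell_l=0$ off $J^\circ$. The sum runs over fold 2 in Step 3, and over fold 3 afterwards.

**Step 3: gaps (fold 2).** Let $\mathcal N=\{\nu\in\mathbb R^k:\nu_1=0,\ 1/B\le|\nu_l-\nu_{l'}|\le2B\text{ for }l\ne l'\}$ and $\mathcal D=\{x:1/L\le|x|\le L\}$. For three labels, written here as $1,2,3$, and functions $\ell_l$, put

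$$\Psi_\nu(y)=\int_{\nu_2}^{\nu_3}\ell_1(y-t)\,dt+\int_{\nu_3}^{\nu_1}\ell_2(y-t)\,dt+\int_{\nu_1}^{\nu_2}\ell_3(y-t)\,dt.$$

Define

$$Q(\nu;\ell)=\max_{\text{triples}}\Big\{|\Psi_\nu(2B+1)|+\sup|\Psi_\nu(y')-\Psi_\nu(y)|\Big\}.$$

The supremum is over $y<y'$ such that $[y,y']-\nu_l\subset\mathcal D$ for the three labels. Let $\hat\delta$ minimize $Q(\cdot\,;\hat\ell)$ over a finite $n^{-1/2}$-net in $\mathcal N$. Exchanging the roles of clusters 1 and 2 if necessary, assume that $a:=\hat\delta_2>0$.

**Step 4: the non-periodic part (fold 3).** We estimate $D_l(x)=U(x-\hat\delta_l)-U(x)$ by $\hat D_l=\hat\ell_l-\hat\ell_1$ on $J^\circ$, with $\hat D_1\equiv0$. Near zero almost all entries may be missing. There we choose $l'\notin\{1,l\}$ and use

$$\hat D_l(x)=(\hat\ell_l-\hat\ell_{l'})(x+\hat\delta_{l'})+(\hat\ell_{l'}-\hat\ell_1)(x+\hat\delta_{l'}-\hat\delta_l),\qquad x\in J\setminus J^\circ.\tag{3}$$

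Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{t\in\mathbb Z}\chi(\cdot-t)=1$. Decompose $U=P+V$, where

$$P(x)=\sum_t\chi(x/a-t)\,U(x-ta),\qquad V(x)=\sum_t\chi(x/a-t)\{U(x)-U(x-ta)\}.$$

The function $P$ has period $a$. The difference $U(x)-U(x-ta)$ equals $-\sum_{v=0}^{t-1}D_2(x-va)$ for $t\ge0$, and $\sum_{v=t}^{-1}D_2(x-va)$ for $t<0$. Substituting $\hat D_2$ defines $\hat V$ on $J$.

**Step 5: the periodic part.** Let $\Gamma=(2\pi/a)\mathbb Z\setminus\{0\}$, and write $F_\omega=a^{-1}\int_0^aF(x)e^{-\mathrm i\omega x}dx$ for Fourier coefficients. The function

$$\hat S_l=\hat D_l-\hat V(\cdot-\hat\delta_l)+\hat V$$

estimates $P(\cdot-\hat\delta_l)-P$. The coefficients of the latter are $b_l(\omega)P_\omega$, where $b_l(\omega)=e^{-\mathrm i\omega\hat\delta_l}-1$.

Write $|b|$ for the Euclidean norm of $(b_l)_l$, and let

$$\Gamma_\tau=\{\omega\in\Gamma:\ \tau|\omega|>|\omega|^s+\sqrt n\,|b(\omega)|\}.$$

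At these frequencies, monotonicity of $q$ is more informative than the gaps. Let $T$ be the largest multiple of $a$ with $[1,1+T)\subset J$. Put $\hat P(x)=\sum_{\omega\in\Gamma}\hat P_\omega e^{\mathrm i\omega x}$, where

$$\hat P_\omega=\begin{cases}\dfrac{n\sum_l\overline{b_l(\omega)}\,\hat S_{l,\omega}}{n|b(\omega)|^2+\omega^{2s}},&\omega\notin\Gamma_\tau,\\[3mm] \dfrac1T\displaystyle\int_1^{1+T}(\hat\ell_1-\hat V)(x)\,e^{-\mathrm i\omega x}dx,&\omega\in\Gamma_\tau.\end{cases}$$

**Step 6: centers.** Let $\tilde P$ be $\hat P$ clipped to $[-L,L]$. Let $\hat f_{1j}$ be the density on $J$ proportional to $\exp(\hat V+\tilde P)$, and put $\hat f_{lj}=\hat f_{1j}(\cdot-\hat\delta_l)$. The estimate $\hat\mu_{lj}$ is the mean of $\hat f_{lj}$.

**Remark 2.1.** Several ingredients have antecedents.

- Step 1 is a standard latent class argument (Kruskal, 1977; Allman et al., 2009; Bonhomme et al., 2016).
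- Cancelling an unknown gain through log-ratios of shifted images goes back at least to Kuhn et al. (1991).
- D'Haultfœuille and Février (2015) use dense orbits generated by a discrete instrument to identify triangular models.
- Johnstone and Raimondo (2004) found Diophantine rates in boxcar deconvolution, a linear problem with a known operator.
- The second case in Step 5 is a form of identification at infinity (Andrews and Schafgans, 1998; D'Haultfœuille and Maurel, 2013).

In the present problem, the small divisors are generated by the unknown centers themselves, and the target is a nonlinear functional of $U$.

## 3 Theoretical analysis

Throughout, $\mathcal P$ is either $\mathcal P^{\rm all}$ or $\mathcal P^{\rm md}$, and $\tau$ takes the corresponding value. Estimated clusters are matched to true clusters by one permutation, common to all features.

**Theorem 3.1 (Upper bound).** *Let $k\ge3$ and $p\ge3$. There is $L_0=L_0(k,s,B)$ with the following property. For each integer $L\ge L_0$ and each $\eta>0$, there are $C$ and $n_0$, depending only on $(k,s,B,L,\eta)$, such that for all $n\ge n_0$, every model in $\mathcal P$ and every $j$, with probability at least $1-\eta$,*

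$$\max_l|\hat\mu_{lj}-\mu_{lj}|\le C\rho_{nj}\qquad\text{and}\qquad\max_l\int\Big(\hat f_{lj}^{1/2}-f_j(\cdot-\mu_{lj})^{1/2}\Big)^2\le C\rho_{nj}.$$

The constants do not depend on $p$, and the estimator is not told the gaps. The next result shows that knowing the gaps and the labels would not improve the rate for the centers.

**Theorem 3.2 (Lower bound).** *Let $k\ge2$, $p\ge1$ and $n\ge3$. Let $\boldsymbol M^0$ satisfy the separation in Assumption 1, with entries in $[1-B,B-1]$. Fix $j$. Let $\mathcal P_0\subset\mathcal P$ consist of the models whose centers are obtained by adding a constant in $[-1,1]$ to column $j$ of $\boldsymbol M^0$. Then, for some $c=c(s,B)>0$,*

$$\inf_{\hat\mu}\ \sup_{\mathcal P_0}\ \Pr\Big(\max_l|\hat\mu_{lj}-\mu_{lj}|\ge c\rho_{nj}\Big)\ge\frac13.$$

*This remains true if the labels are observed and the error is minimized over permutations.*

The quantity $\rho_{nj}$ depends only on the gaps, so it is constant on $\mathcal P_0$. It changes by a bounded factor when the centers move by $O(n^{-1/2})$. This is why estimated gaps suffice to attain a rate that depends on their arithmetic.

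Call $(\mu_{lj}-\mu_{1j})/(\mu_{2j}-\mu_{1j})$, $l=2,\dots,k$, the gap ratios of feature $j$.

**Corollary 3.1 (The possible rates).** *Fix distinct centers in feature $j$, and let $n\to\infty$.*

*(a) We have $\rho_{nj}\asymp n^{-1/2}$ if and only if $\inf_{\omega\ge1}\omega^sd_j(\omega)>0$. For $k\ge3$, this holds for Lebesgue-almost all centers, and whenever some gap ratio is an algebraic irrational.*

*(b) If all gap ratios are rational, then $\rho_{nj}\asymp1/(1+\tau)$. Otherwise $\rho_{nj}=o(1/(1+\tau))$.*

*(c) Let $k=3$, and suppose that the nontrivial gap ratio $\alpha$ is irrational. Let $\gamma\in[1,\infty]$ be the supremum of those $g$ for which $\operatorname{dist}(m\alpha,\mathbb Z)<m^{-g}$ for infinitely many $m\in\mathbb N$. Then*

$$\limsup_{n\to\infty}\frac{\log\rho_{nj}}{\log n}=-\min\Big\{\frac12,\frac s{s+\gamma}\Big\}.$$

By (a), for almost all centers the rate is the same as for complete, labeled data, and $s=2$ suffices. By (b), at rational gap ratios magnitude decay turns an impossible problem into one with rate $(\log n)^{-1/2}$. Two clusters always fall in the rational case, so a polynomial rate requires $k\ge3$.

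Both extremes appear among the center configurations simulated by Guan (2026a). The first coordinates in Section 5.1 of that paper are proportional to $(0,2,1)$ when $k=3$. Those in Section 5.4 have gap ratio $2-\sqrt3$.

When clusters overlap, their means need not minimize the complete-data $k$-means risk $R(\boldsymbol M')=\mathbb E\min_l\|\boldsymbol x_1-\boldsymbol\mu'_l\|^2$. The fitted densities give access to that target as well.

**Corollary 3.2 (Complete-data $k$-means).** *In the setting of Theorem 3.1, fix $p$ and a compact set $\mathcal M$ of center matrices. Let $\tilde{\boldsymbol M}$ minimize over $\mathcal M$ the $k$-means risk of the density $\sum_l\hat\pi_l\prod_j\hat f_{lj}$. Then*

$$R(\tilde{\boldsymbol M})-\min_{\mathcal M}R=O_P\big(\max_j\rho_{nj}^{1/2}\big).$$

On $\mathcal P^{\rm md}$ this bound always tends to zero. We do not claim that it is optimal.

## 4 Conclusion and discussions

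Under Assumptions 1–3, with $k,p\ge3$, the true centers can be recovered from magnitude-decaying missing data without a parametric model for the noise or the mechanism. Formula (1) gives the optimal accuracy. Its three terms measure what is learned from smoothness, from monotonicity and from the arrangement of the centers.

The results have several limits. First, they use independence of features within clusters and a noise law shared by the clusters. Second, they do not cover hard thresholding or features with tied centers, and for $k=2$ we prove only the lower bound. Third, some constants, including $L_0$, come from compactness arguments and are not explicit. We have not studied the finite-sample performance of the estimator.

## Appendix A Proof of Theorem 3.1

In Appendices A and D, $n$ is large, and all bounds are uniform over $\mathcal P$. Constants may depend on $(k,s,B,L,\eta)$. We write $F\lessapprox H$ if $F(x)\le C_\kappa f(x)^{-\kappa}H(x)$ for every $\kappa>0$. We write $F\approx H$ if this holds in both directions.

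Given an event $G$, put $\mathbb E_G[\cdot]=\mathbb E[\mathbf 1_G\,\cdot]$. Call a random function $e$ on a subset of $J$ *admissible* if, for all nonrandom $\varphi$ and all $\kappa>0$,

$$\mathbb E_G\Big|\int\varphi e\Big|^2\le\frac{C_\kappa}n\int|\varphi|^2f^{-1-\kappa},\tag{4}$$

and if

$$\mathbb E_G\,e(x)^2\lessapprox(nf(x))^{-1/2},\qquad |e(x)|\lessapprox n^{-1/20}\ \text{ on }G.\tag{5}$$

By Lemmas D.2–D.4, with probability at least $1-\eta/2$ the first two folds are such that the conclusions of Lemma D.3 apply to fold 3 and $\max_l|\hat\delta_l-\delta_l|\le Cn^{-1/2}$. We condition on such folds. Then $J,\hat\delta,a,P,V$ are nonrandom. Let $G$ be the event given by Lemma D.3 for fold 3.

**The non-periodic part.** By Lemma D.1, replacing $\delta_l$ by $\hat\delta_l$ changes $U(\cdot-\delta_l)$ by a nonrandom function of size $\lessapprox n^{-1/2}$. Such a function is admissible, by the Cauchy–Schwarz inequality. Hence Lemma D.3 gives

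$$\hat\ell_l=\log\bar q+U(\cdot-\hat\delta_l)+(\text{admissible})\quad\text{on }J^\circ,\tag{6}$$

where $\bar q$ is the bin average of $q$.

The two arguments in (3) are bounded and have modulus at least $1/B-1/L>1/L$. In that formula, the terms $\log\bar q$ cancel, and the terms in $U$ add up to $D_l(x)$. Thus $\hat D_l-D_l$ is admissible on all of $J$.

Write $e=\hat D_2-D_2$. By construction,

$$(\hat V-V)(x)=\sum_{v\in\mathbb Z}c_v(x)\,e(x-va),\qquad|c_v|\le1.$$

If $c_v(x)\ne0$, then $|x|\ge(|v|-1)a$, and $x-va$ lies either between $0$ and $x$ or in $[-a,a]$. So there are $\lessapprox1$ nonzero terms, and each has $f(x-va)\ge cf(x)$. This proves (5) for $\hat V-V$.

For (4), Minkowski's inequality and the exponential decay of $f$ give

$$\Big(\mathbb E_G\Big|\int\varphi(\hat V-V)\Big|^2\Big)^{1/2}\le\sum_v\Big(\frac{C_\kappa}n\int_{|x|\ge(|v|-1)a}|\varphi|^2f^{-1-\kappa}\Big)^{1/2}\le\Big(\frac{C'_\kappa}n\int|\varphi|^2f^{-1-2\kappa}\Big)^{1/2}.$$

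Therefore $\hat V-V$ is admissible. It follows that the errors $e_l=\hat S_l-\{P(\cdot-\hat\delta_l)-P\}$ are admissible on $[0,a]$.

**The periodic part.** Let $P^\circ=P-P_0$, where $P_0$ is the mean of $P$ over a period. Put $w(x)=(x-\mu_1)e^{U(x)}$ and $W=\sum_tw(\cdot+ta)$. By Assumption 2 and Lemma D.1, both $P$ and $W$ are bounded in $C^s$. Hence

$$\sum_{\omega\in\Gamma}\omega^{2s}\big(|P_\omega|^2+|W_\omega|^2\big)\le C.\tag{7}$$

Write $\rho=\rho_{nj}$ and $\Lambda(\omega)=|\omega|^s+\tau|\omega|+\sqrt n\,|b(\omega)|$. Lemma D.5 shows that

$$\sup_\Gamma\frac1{|\omega|^s\Lambda}\le C\rho,\qquad\sum_\Gamma\frac1{\Lambda^2}\le C\rho,\qquad\sum_{\Gamma_\tau}\frac1{|\omega|^s\Lambda}\le C\rho.\tag{8}$$

First let $\omega\notin\Gamma_\tau$. Then $n|b|^2+\omega^{2s}\ge\Lambda^2/8$. Also $\Lambda^2\ge|\omega|^s\Lambda\ge c/\rho$. The definition of $\hat P_\omega$ therefore gives

$$\hat P_\omega-P_\omega=-\beta_\omega P_\omega+\sum_lh_{l\omega}e_{l,\omega},\tag{9}$$

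with nonrandom coefficients that satisfy $0\le\beta_\omega\le\min(1,C\rho\,\omega^{2s})$ and $|h_{l\omega}|\le8\sqrt n/\Lambda$.

Next let $\omega\in\Gamma_\tau$. This occurs only for $\mathcal P^{\rm md}$, and it implies $|\omega|\le\tau$ and $\Lambda\le2\tau|\omega|$. Since $f\ge n^{-0.7}$ on $J$, (5) and (6) give, on $G$,

$$\hat\ell_1-\hat V=\log\bar q+P+O(n^{-1/25})\quad\text{on }[1,1+T).$$

On this interval, $\log\bar q$ is monotone and bounded. Integration by parts bounds its integral against $e^{-\mathrm i\omega x}$ by $C/|\omega|$. Moreover, $T$ is a multiple of $a$, and $T\ge c\tau$ by Lemma D.3. Hence

$$|\hat P_\omega-P_\omega|\le\frac C{\tau|\omega|}+Cn^{-1/25}\le\frac C\Lambda.\tag{10}$$

By (4), $\mathbb E_G|e_{l,\omega}|^2\le C/n$. Parseval's identity and (7)–(10) now give

$$\mathbb E_G\int_0^a(\hat P-P^\circ)^2\le C\rho\sum_\Gamma\omega^{2s}|P_\omega|^2+C\sum_\Gamma\Lambda^{-2}\le C\rho.\tag{11}$$

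We also need a sharper bound for the linear functional

$$a^{-1}\int_0^aW(\hat P-P^\circ)=\sum_\Gamma\overline{W_\omega}\,(\hat P_\omega-P_\omega).$$

It has three parts.

- The bias in (9) contributes at most $C\rho\sum\omega^{2s}|W_\omega||P_\omega|\le C\rho$.
- The frequencies in $\Gamma_\tau$ contribute at most $C\rho$. This follows from (8), (10) and $|W_\omega|\le C|\omega|^{-s}$.
- The noise in (9) contributes $\sum_l\int_0^a\varphi_le_l$, where $\varphi_l(x)=a^{-1}\sum_{\Gamma\setminus\Gamma_\tau}\overline{W_\omega}h_{l\omega}e^{-\mathrm i\omega x}$. By (7) and (8), $\int_0^a|\varphi_l|^2\le Cn\sum|W_\omega|^2\Lambda^{-2}\le Cn\rho^2$. By (4), this part has second moment at most $C\rho^2$ on $G$.

Consequently,

$$\mathbb E_G\Big|\int_0^aW(\hat P-P^\circ)\Big|\le C\rho.\tag{12}$$

**The centers.** The bound on $P$ depends only on $B$, so we may take $L_0\ge\|P^\circ\|_\infty+1$. Clipping then acts only where $|\hat P-P^\circ|\ge1$. Hence

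$$|\tilde P-P^\circ|\le|\hat P-P^\circ|,\qquad|\tilde P-\hat P|\le(\hat P-P^\circ)^2.\tag{13}$$

Put $E=(\hat V-V)+(\tilde P-P^\circ)$. Then $\hat f_{1j}$ is proportional to $e^{U+E}\mathbf 1_J$, and $|E|\le2L+1$ on $G$.

By Lemmas D.1 and D.3,

$$\int_{J^c}(1+|x|)e^U\le C\int_{J^c}f^{0.9}\le C(n^{-0.65})^{0.8}\int f^{0.1}\le Cn^{-1/2}.\tag{14}$$

The periodization of $(1+|x|)e^U$ is bounded. So (5), (11) and (13) give

$$\mathbb E_G\int_J(1+|x|)e^UE^2\le C\rho.\tag{15}$$

Apply (4) to $\hat V-V$ with $\varphi=w$, and apply (11)–(14) to $\tilde P-P^\circ$. This gives $\mathbb E_G|\int_JwE|\le C\rho$.

Since $\int w=0$, a Taylor expansion of $e^E$ yields, on $G$,

$$|\hat\mu_1-\mu_1|=\frac{|\int_Jwe^E|}{\int_Je^{U+E}}\le C\Big(\int_{J^c}|w|+\Big|\int_JwE\Big|+\int_J|w|E^2\Big).$$

Thus $\mathbb E_G|\hat\mu_1-\mu_1|\le C\rho$.

Similarly, (14) and (15) give $\mathbb E_G\|e^{(U+E)/2}\mathbf 1_J-e^{U/2}\|_2^2\le C\rho$. Normalizing the first function at most doubles this distance.

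For the other clusters, the error in $\hat\delta_l$ adds $O(n^{-1/2})$ to the error of the center. It adds the same order to the Hellinger distance, because $\int(u')^2f\le C$. Markov's inequality and $\Pr(G)\to1$ complete the proof. ∎

## Appendix B Proof of Theorem 3.2

We construct two models that differ only in feature $j$. Both have equal cluster weights, and their other features have standard Gaussian noise and no missing entries. Write $\nu_l=\mu^0_{lj}$ and $d=d_j$, and let $\phi$ be the standard normal density.

Choose a small $\epsilon=\epsilon(s,B)$, and then a large integer $\omega_1=\omega_1(s,\epsilon)$. For $\omega\ge\omega_1$, put

$$\beta=\epsilon\omega^{-s},\qquad\theta=\frac\epsilon{\omega^s+\tau\omega+\sqrt n\,d(\omega)},\qquad h(x)=\cos\{\omega(x+\nu_1)\}.$$

**The cluster densities.** Define probability densities

$$F_0(x)=Z_0^{-1}\phi(x)\{1+\beta h(x)\sin x\},\qquad F_1(x)=Z^{-1}F_0(x)\{1+\theta h(x)\},$$

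with means $m_0$ and $m_1$. In model $v\in\{0,1\}$, cluster $l$ has density $F_v(\cdot-\nu_l)$. Its center is $\nu_l+m_v$, and the noise density is $F_v(\cdot+m_v)$.

Since $\theta\le\beta$, the derivatives of $\log(F_v/\phi)$ of orders $0,\dots,s$ are $O(\epsilon)$. In particular $m_v=O(\epsilon)$. So Assumptions 1 and 2 hold for small $\epsilon$.

The integrals of $\phi(x)$ and $x\phi(x)$ against $e^{\mathrm i\xi x}$ are $O(e^{-\omega})$ when $|\xi|\ge\omega-1$. Also $\int x\sin x\,\phi(x)\,dx=e^{-1/2}$. Therefore

$$m_1-m_0=\frac\theta Z\operatorname{Cov}_{F_0}(x,h(x))=\frac\theta Z\Big\{\tfrac12e^{-1/2}\beta+O(e^{-\omega})\Big\}\ge\frac{\theta\beta}5.\tag{16}$$

**The mechanisms.** Put $T=B+2\tau$ for $\mathcal P^{\rm md}$ and $T=\infty$ for $\mathcal P^{\rm all}$. With $x_T=\min(|x|,T)$, define

$$q^{(0)}(x)=\frac14\Big(1+\frac{x_T}T\Big),\qquad q^{(1)}(x)=\frac{Z\,q^{(0)}(x)}{1+\theta\cos(\omega x_T)}.$$

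Both functions are even and take values in $[1/5,3/5]$.

For $\mathcal P^{\rm md}$, the derivative of $\log q^{(1)}$ on $(0,T)$ is at least

$$\frac1{2T}-2\theta\omega\ge\frac1{2(B+2)\tau}-\frac{2\epsilon}\tau\ge0.$$

So both models belong to $\mathcal P_0$.

**The divergence.** For an observed value $x$ in cluster $l$, the likelihood ratio is

$$\frac{1+\theta\cos\{\omega(x-\nu_l+\nu_1)\}}{1+\theta\cos(\omega x_T)}.$$

It differs from 1 by at most $2\theta d(\omega)$ when $|x|\le T$, and by at most $4\theta$ otherwise. The latter region has probability at most $4/n^2$. So the observed values contribute at most $C\epsilon^2/n$ to the $\chi^2$-divergence of one labeled observation.

Since $q^{(0)}\le1/2$, the Cauchy–Schwarz inequality bounds the contribution of NA by the same amount. The Kullback–Leibler divergence between the two labeled samples is thus at most $C\epsilon^2$. For small $\epsilon$, their total variation distance is at most $1/3$.

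The two center columns are at distance at least $m_1-m_0$ under any permutation, as one sees by comparing their averages. By (16) and Le Cam's two-point argument, every estimator has error at least $\theta\beta/10$, with probability at least $1/3$, in one of the two models.

Finally, $d(\omega_1\omega)\le\omega_1d(\omega)$. So restricting the supremum in (1) to $\omega\ge\omega_1$ loses at most the factor $\omega_1^{2s}$. A nearly maximizing $\omega$ gives $\theta\beta\ge c\rho_{nj}$. ∎

## Appendix C Proofs of the corollaries

**Proof of Corollary 3.1.** Let $\alpha$ be a gap ratio, and let $a=|\mu_2-\mu_1|$. For $\omega\ge1$, let $m$ be an integer nearest to $\omega a/(2\pi)$. Both $\omega a/(2\pi)$ and $\alpha\omega a/(2\pi)$ are within $d(\omega)/4$ of an integer.

If $m=0$, this gives $d(\omega)\ge c$. Otherwise $m\le C\omega$ and $\operatorname{dist}(m\alpha,\mathbb Z)\le Cd(\omega)$. Hence

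$$\inf_{m\ge1}m^g\operatorname{dist}(m\alpha,\mathbb Z)>0\quad\Longrightarrow\quad\inf_{\omega\ge1}\omega^gd(\omega)>0.\tag{17}$$

(a) Formula (1) gives $\sqrt n\rho_{nj}\le1/\inf_\omega\omega^sd(\omega)$. It also gives $\liminf_n\sqrt n\rho_{nj}\ge1/(\omega^sd(\omega))$ for every fixed $\omega\ge1$. This proves the equivalence.

The hypothesis of (17) with $g=2$ holds for almost every $\alpha$, by the Borel–Cantelli lemma. Roth's theorem (1955) states that it holds for every algebraic irrational and every $g>1$.

(b) In the rational case, $d$ has a zero in $[1,\infty)$, which gives the claim. Otherwise $d$ is bounded below on each interval $[1,\Omega]$. Then $\rho_{nj}\le C_\Omega n^{-1/2}+\Omega^{-s-1}/(1+\tau)$, and $\Omega$ is arbitrary.

(c) For $g>\gamma$, (17) bounds the denominator in (1) from below by

$$\omega^{2s}+c\sqrt n\,\omega^{s-g}\ge c\,n^{\min\{1/2,\,s/(s+g)\}}.$$

Conversely, let $s<g<\gamma$. There are arbitrarily large $\omega=2\pi m/a$ with $d(\omega)\le C\omega^{-g}$. For $n=\lfloor\omega^{2(s+g)}\rfloor$, the denominator at this $\omega$ is at most $C\omega^{2s}\le Cn^{s/(s+g)}$. Let $g\to\gamma$ in both bounds. When $\gamma\le s$, use $\rho_{nj}\ge1/(4\sqrt n)$ for the lower bound. ∎

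**Proof of Corollary 3.2.** By Theorem 3.1 and Lemma D.2, the squared Hellinger distance between the fitted and true mixtures is $O_P(\max_j\rho_{nj})$. On the good events of Appendix A, we have $\hat f_{1j}\le Ce^U$. So both mixtures have bounded fourth moments.

On $\mathcal M$, the $k$-means loss is at most $C(1+\|\boldsymbol x\|^2)$. By the Cauchy–Schwarz inequality, the two risks differ by $O_P(\max_j\rho_{nj}^{1/2})$, uniformly on $\mathcal M$. The excess risk is at most twice this difference. ∎

## Appendix D Other lemmas and proofs

**Lemma D.1 (Tails).** *Under Assumption 2, the following hold.*

*(i) $ce^{-Bx^2}\le f(x)\le Ce^{-|x|/B}$.*

*(ii) $f(y)\ge cf(x)$ if $y$ lies between $0$ and $x$, or if $|y|\le2B$.*

*(iii) $1+|x|+|u'(x)|\lessapprox1$, and $f(x+t)\approx f(x)$ uniformly for bounded $t$.*

*Proof.* The maximum of $u$ is attained at some $x_0\in[-B,B]$, and

$$-B(x-x_0)^2/2\le u(x)-u(x_0)\le-(|x|-B)_+/B.$$

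Since $\int f=1$, we get $|u(x_0)|\le C$, and (i) follows. Part (ii) follows from (i) and the monotonicity of the tails.

For (iii), Taylor's theorem gives $u(x_0)\ge u(x+u'(x)/B)\ge u(x)+u'(x)^2/(2B)$. So $|u'(x)|\le C_\kappa-\kappa u(x)$ for every $\kappa>0$. Combine this with (i) and $|u(x+t)-u(x)|\le|t||u'(x)|+Bt^2/2$. ∎

**Lemma D.2 (Soft labels).** *For $L\ge L_0$, the weights $\hat\xi_{il}$ are bounded. After relabeling, $\hat\pi-\pi=O_P(n^{-1/2})$. For $i$ outside fold 1,*

$$\pi_{l'}\,\mathbb E[\hat\xi_{il}\mid z_i=l',\text{ fold 1}]=\mathbf 1(l=l')+O_P(n^{-1/2}).\tag{18}$$

*Proof.* We first show that the true parameter belongs to $\Theta$. Consider the functions $F=\sum_lv_lf(\cdot-\mu_l)$ with $\|v\|_2=1$. They form a precompact family under locally uniform convergence.

No limit of such functions vanishes identically. Indeed, its Fourier transform is the product of $\sum_lv_le^{\mathrm i\omega\mu_l}$ and a function that is nonzero near the origin, and the $\mu_l$ are distinct.

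So there is $c_1=c_1(k,B)\in(0,1)$ such that every $F$ satisfies $|F|\ge c_1$ on some interval of length $c_1$ inside $\{c_1\le|x|\le1/c_1\}$. For $L\ge4/c_1$, cells of the partition fill at least half of that interval. Hence $\|A_jv\|_1\ge c_1^{B+2}/(2B)$. Since $A_j$ has $2L^2+1$ rows, its singular values exceed $L^{-2}$ for large $L$.

Kruskal's theorem (1977) implies that a three-way decomposition with $k\ge2$ terms and three factors of full column rank is unique up to scaling and permutation. Thus the map (2) is injective on $\Theta$ up to permutation.

Its differential is also injective on directions $(\dot\pi,\dot A_1,\dot A_2,\dot A_3)$ whose matrices have zero column sums. To see this, contract a vanishing differential with the $l$-th rows of $A_2^+$ and $A_3^+$. The result shows that $\dot A_{1l}$ is a multiple of $A_{1l}$. Its entries sum to zero, so it vanishes. The same applies to $\dot A_2$ and $\dot A_3$, and then $\dot\pi=0$.

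By compactness, the inverse of (2) is Lipschitz on the image of $\Theta$, up to permutation. The empirical tensor has error $O_P(n^{-1/2})$, and therefore so does the fitted parameter. Finally, the left side of (18) equals $(\pi_{l'}/\hat\pi_l)(\hat A_{j'}^+A_{j'})_{ll'}$. ∎

**Lemma D.3 (Histograms).** *With probability $1-o(1)$, fold 1 has the following properties:*

- *$f\ge n^{-0.7}$ on $J$, and $f\le n^{-0.65}$ off $J$;*
- *$J\supset[-c\sqrt{\log n},c\sqrt{\log n}]$;*
- *the bin containing $x\in J$ has length $h(x)\approx(nf(x))^{-1/2}$.*

*Condition on such a fold for which the error in (18) is at most $Cn^{-1/2}$. For each other fold, there is an event $G$ of probability $1-o(1)$ for which*

$$e_l=\hat\ell_l-\log\bar q-u(\cdot-\mu_l)$$

*is admissible on $J^\circ$. Moreover, $\mathbb E_G\sup_I|\int_Ie_l|\le Cn^{-1/2}$, where $I$ ranges over intervals in $\mathcal D$.*

*Proof.* Assumption 3 and Lemma D.1 give $\mathbb EN_t\approx nf(x)$ for $x\in[t,t+1]$. With probability $1-o(1)$, no observation exceeds $C\log n$ in modulus and, by Bernstein's inequality, $|N_t-\mathbb EN_t|\le\frac12\mathbb EN_t+n^{1/4}$ for all $t$.

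On this event, $N_t\asymp\mathbb EN_t$ for the cells of $J$, and $\mathbb EN_t\le4n^{1/3}$ for the two adjacent cells. The three properties follow from Lemma D.1.

Now condition on fold 1, and put $\bar g_l=\mathbb E\hat g_l$. Given $z_i$, the variables $\hat\xi_i$ and $y_{ij}$ are independent. So on a bin $I$,

$$\bar g_l=\sum_{l'}\big\{\mathbf 1(l=l')+O(n^{-1/2})\big\}\frac1{|I|}\int_Iq(y)f(y-\mu_{l'})\,dy.$$

By Lemma D.1(iii),

$$|\log\bar g_l-\log\bar q-u(\cdot-\mu_l)|\lessapprox h+n^{-1/2}\lessapprox(nf)^{-1/2}.\tag{19}$$

Since $\bar q\ge c$ on $J^\circ$, we have $\bar g_l\approx f$ there.

Let $\zeta=\hat g_l/\bar g_l-1$. At each point, $\zeta$ is an average of $m_n$ independent centered variables. Their absolute bound and their variance are both $\lessapprox1/(hf)\approx(n/f)^{1/2}$. Hence

$$\mathbb E\zeta^2\lessapprox(nf)^{-1/2},\qquad\mathbb E\zeta^4\lessapprox(nf)^{-1}.$$

There are $O(n)$ bins, and $(nf)^{1/2}\ge n^{0.15}$. By Bernstein's inequality, the event $G$ that $\sup|\zeta|\le n^{-1/20}$ for every $l$ has probability $1-o(1)$.

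On $G$, we have $|\log(1+\zeta)-\zeta|\le\zeta^2$. Together with (19), this gives $e_l=\zeta+R$ with $\mathbb E_GR^2\lessapprox(nf)^{-1}$, and it proves (5).

The remainder $R$ satisfies (4) by the Minkowski and Cauchy–Schwarz inequalities, since $\int f^\kappa\le C_\kappa$. For $\zeta$, let $\bar\varphi$ be the bin average of $\varphi$. Then $\int\varphi\zeta$ is the centered average of

$$\hat\xi_{il}\,\mathbf 1(y_{ij}\in J^\circ)\,\bar\varphi(y_{ij})/\bar g_l(y_{ij}).$$

Jensen's inequality on each bin bounds its variance as in (4).

For the last claim, $\mathbb E_G\int_{\mathcal D}|R|\le Cn^{-1/2}$. The supremum of $|\int_I\zeta|$ is attained when $I$ is a union of bins. For such $I$, the integral is an empirical process indexed by interval indicators times a fixed bounded function. A uniformly bounded VC class has expected uniform deviation $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). ∎

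**Lemma D.4 (Gaps).** *For $L\ge L_0$, we have $\max_l|\hat\delta_l-\delta_l|=O_P(n^{-1/2})$.*

*Proof.* Put $\ell_l=u(\cdot-\mu_l)$. Adding a common function to all $\ell_l$ does not change $\Psi_\nu$. The two terms in $Q$ are signed sums of three and six integrals over intervals in $\mathcal D$. So Lemma D.3 gives

$$\sup_{\nu\in\mathcal N}|Q(\nu;\hat\ell)-Q(\nu;\ell)|=O_P(n^{-1/2}).$$

It therefore suffices to prove that

$$c\|\nu-\delta\|_\infty\le Q(\nu;\ell)\le C\|\nu-\delta\|_\infty,\qquad\nu\in\mathcal N.\tag{20}$$

Permuting a triple changes at most the sign of $\Psi_\nu$. So we may name its labels such that $\mu_1<\mu_2<\mu_3$. For $r=1,2$, let $a_r=\mu_{r+1}-\mu_r$ and $\alpha_r=\nu_{r+1}-\nu_r$. Put $\Delta=|\alpha_1-a_1|+|\alpha_2-a_2|$.

Subtract $\ell_2$ from all three functions, and set $x=y-\nu_2-\mu_2$. With oriented integrals,

$$\Psi_\nu(y)=\Big(\int_0^{a_1}\!\!\int_0^{\alpha_2}-\int_0^{\alpha_1}\!\!\int_0^{a_2}\Big)u'(x+v-t)\,dt\,dv=\int K(z)\,u'(x+z)\,dz.$$

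Here $K$ is the density of the image of the two signed rectangles under $(v,t)\mapsto v-t$. It is supported in $[-4B,4B]$. We claim that

$$K\text{ changes sign at most once},\qquad\|K\|_\infty\le C\Delta,\qquad\|K\|_1\ge c\Delta,\tag{21}$$

with constants depending only on $B$.

Suppose first that $\alpha_1,\alpha_2>0$. Either one rectangle contains the other, or their two set differences lie on opposite sides of the line $v-t=\min(a_1,\alpha_1)-\min(a_2,\alpha_2)$. Their symmetric difference has area at least $\Delta/B$. It lies in two axis-parallel strips of total width $\Delta$. This gives (21).

If $\alpha_1\alpha_2<0$, the two signed rectangles have the same sign. If $\alpha_1,\alpha_2<0$, they lie on opposite sides of the line $v=t$. In both cases, $\Delta$ and all side lengths are of order one, so (21) holds again.

The upper bound in (20) follows from (21). For the lower bound, note that $Q$ is nondecreasing in $L$. If no $L_0$ works, then for every large $L$ there are a model, a candidate $\nu$ and a triple whose criterion is less than $\Delta/L$.

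Along a subsequence, the centers and candidates converge, and $u$ converges in $C^1$ on compact sets. The kernels $K/\Delta$ converge weak-$*$ in $L^\infty$, and their sign-change points converge, with a fixed orientation. We keep the same names for the limits.

By (21), the limit $K$ changes sign at most once. It is nonzero, as one sees by integrating against the limiting sign function. By Lemma D.1, $u(x)\to-\infty$ as $|x|\to\infty$.

The limit of $\Psi_\nu/\Delta$ is continuous, is locally constant outside three points, and vanishes at $2B+1$. So it vanishes everywhere. Hence $\int K(z)u(x+z)\,dz$ equals a constant $c_0$.

This is impossible if $K$ has one sign, because $u\to-\infty$. Otherwise, we may assume that $K$ is first nonpositive and then nonnegative. There is then $\lambda\in\mathbb R$ with $\int K(z)e^{\lambda z}dz=0$. The function

$$H(z)=\int_z^\infty K(t)e^{\lambda(t-z)}dt$$

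is nonnegative, nonzero and compactly supported, and $H'=-K-\lambda H$.

So $F(x)=\int H(z)u(x+z)\,dz$ satisfies $F'=c_0+\lambda F$. Every solution of this equation is monotone. But $F(x)\to-\infty$ in both directions, which is a contradiction. ∎

**Lemma D.5 (Small divisors).** *If $\max_l|\hat\delta_l-\delta_l|\le Cn^{-1/2}$, then (8) holds.*

*Proof.* For $\omega\in\Gamma$ we have $|\omega|\ge\pi/B$, so $\omega'=\lceil B\rceil|\omega|\ge1$. Moreover,

$$\sqrt n\,d(\omega')\le C\sqrt n\,d(\omega)\le C\big(\sqrt n\,|b(\omega)|+|\omega|\big)\le C\Lambda(\omega).$$

Evaluating (1) at $\omega'$ proves the first bound in (8).

For the two sums, it suffices by symmetry to take $\omega=2\pi m/a$ with $m\ge1$. Put $\alpha=\hat\delta/a$, and let $v_m\in\mathbb Z^k$ be a nearest integer vector to $m\alpha$. Then $t_m=\|m\alpha-v_m\|_\infty\asymp|b(\omega)|$.

Let $N=n^{1/6}$, and call $m\le N$ *resonant* if $t_m<1/(2N)$. If $m$ and $m'$ are resonant, then

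$$\|m'v_m-mv_{m'}\|_\infty\le m't_m+mt_{m'}<1.$$

So $v_m/m$ is the same rational vector for all resonant $m$. If there is a resonant index, let $m_0$ be the least common denominator of this vector, and put $\omega_0=2\pi m_0/a$.

Every resonant index has the form $m=rm_0$, and then $t_m=rt_{m_0}$. Thus $\Lambda(r\omega_0)\ge cr\Lambda(\omega_0)$ at these indices. Since $\Lambda\ge|\omega|^s$,

$$\sum_{\text{resonant}}\frac1{\Lambda^2}\le\sum_{\text{resonant}}\frac1{\omega^s\Lambda}\le\frac C{\omega_0^s\Lambda(\omega_0)}\sum_{r\ge1}r^{-s-1}\le C\rho.$$

Every $\omega\in\Gamma_\tau$ satisfies $|\omega|\le\tau$ and $|b(\omega)|\le\tau^2/\sqrt n$. So its index is resonant for large $n$, which proves the third bound in (8).

The non-resonant $m\le N$ contribute at most $CN^3/n$ to $\sum\Lambda^{-2}$. The indices $m>N$ contribute at most $CN^{1-2s}\le CN^{-3}$. Both are at most $Cn^{-1/2}\le C\rho$, which proves the second bound. ∎
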